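# Sparsity and Convergence of the L-Curve Method for $\ell^1$ Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the maximum curvature L-curve method for $\ell^1$ regularization when the number of observations grows and the noise level stays fixed. This is the setting in which Vogel proved non-convergence for quadratic regularization. We assume that the discretization is consistent, that each coefficient of the solution is stably determined by the data, and that the models being searched absorb a vanishing fraction of the noise. The noise may be correlated. If the exact solution is summable with infinitely many nonzero coefficients, the method fails at every noise level. If it has finitely many, the method converges at every noise level below a positive bound which depends on the solution. It then satisfies an oracle inequality and, under a nondegeneracy condition, finds the exact signs whenever any parameter does. We also give a finite-sample bound for restricted isometries, under incoherence and signal-to-noise conditions, and a necessary condition for convergence with total variation regularization in one dimension.

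## 1. Introduction

A regularization method cannot be used without a rule for choosing its parameter. The L-curve method [11, 12] is popular because it requires no information about the errors. The size of the regularized solution is plotted against the size of the residual on logarithmic axes, and the point of maximum curvature is selected. We study this rule for linear equations

$$Af=z \tag{1.1}$$

in which $f$ is a sequence of expansion coefficients and its size is measured in the $\ell^1$ norm [4].

Vogel [19] asked whether the rule recovers the exact solution $f^*$ when the number $n$ of observations tends to infinity while the size $\sigma$ of the individual errors is fixed. For the quadratic penalty, and the curve formed from expected squared norms, he proved that it does not when $f^*$ is rough. Hanke [10] found a different failure, for smooth solutions and vanishing noise.

The positive results known to us concern other rules. Kindermann and Raik [15] replace the curvature by a simpler functional. Jin and Lorenz [14] treat heuristic rules for convex penalties which are based on error estimates. Jahn [13] treats a heuristic discrepancy principle under white noise. We know of no earlier theorem, positive or negative, on the convergence of the maximum curvature rule with a nonquadratic penalty.

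We answer Vogel's question for the $\ell^1$ penalty, using the curve computed from the actual data. Under Assumptions 1–3 below, *the method converges for all sufficiently small fixed $\sigma$ if and only if $f^*$ has finitely many nonzero coefficients* (Theorems 1 and 2).

For such solutions and noise levels the corner is very accurate. Up to a constant and a discretization term, its error is at most the error of the best parameter plus the error of least squares on the true support (Theorem 3). Under a nondegeneracy condition, it is exactly the smallest parameter giving the correct signs, whenever there is one (Theorem 4). These results are deterministic and do not require white noise. They give a rigorous $\ell^1$ counterpart to the robustness against correlated errors reported in [12].

The statistical literature contains other data-driven rules for this penalty. The square-root lasso [1] and information criteria [22] are calibrated by a model for the errors, and the rule in [3] uses a constant which depends on the matrix. Tuning for prediction does not in general recover the support [16]. The curvature involves no constant to be calibrated.

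From [19] we take the idea of comparing the curvature at vanishing parameters with that of a limiting curve. We also use the piecewise linearity of $\ell^1$ paths [6, 17], the slope of the trade-off curve [18], and dual certificates [5, 8, 9].

Sections 2 and 3 set out the assumptions on the operators and the errors. Section 4 settles convergence, and Section 5 deals with accuracy, including the case of growing sparsity. Section 6 treats total variation, and Section 7 works out an example.

## 2. Operator Approximations

Let $A$ be a bounded operator from $\ell^2$ into a real Hilbert space, let $T=A^*A$, and let $f^*\in\ell^1$ be nonzero. We call $f^*$ *sparse* if its support is finite. Let $A_n$ be an $n\times p_n$ matrix, where $p_n\to\infty$. We regard $R^{p_n}$ as a subspace of $\ell^1$, extend $A_n$ by zero columns, and put

$$K=K_n=A_n/\sqrt n,\qquad T_n=K^TK .$$

Euclidean and Hilbert space norms are written $\|\cdot\|$, and the $e_j$ are the unit sequences. Maximum norms of expressions involving $K^T$ or $T_n$ are taken over $j\le p_n$. For an index set $I$, $u_I$ is the restriction of $u$ and $T_I$ is the principal submatrix of $T$. Constants $C$ do not depend on $n$.

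**Assumption 1.** The discretization is consistent:

$$\tau_n=\max_{i,j\le p_n}|[T_n-T]_{ij}|\to0. \tag{2.1}$$

The columns of $K$ then have norm at most $\|A\|+o(1)$, so $\|Ku\|\le C\|u\|_1$. Moreover, for each $u\in\ell^1$,

$$\|Ku\|\to\|Au\|,\qquad \|T_nu-Tu\|_\infty\to0. \tag{2.2}$$

**Assumption 2.** There are integers $m_n\le p_n$ with $m_n\to\infty$, and constants $c_j$, such that for each $j$ and all large $n$,

$$|u_j|\le c_j\|Ku\|\quad\text{for all } u\in R^{p_n}\text{ with at most }2m_n\text{ nonzero entries.} \tag{2.3}$$

The $c_j$ may grow arbitrarily fast, so the degree of ill-posedness is not restricted. Passing to the limit gives

$$|u_j|\le c_j\|Au\|,\qquad u\in\ell^2. \tag{2.4}$$

In particular $A$ is injective. Inequality (2.4) is the range condition $e_j\in\mathrm{Range}(A^*)$ of [2]. It holds, for instance, for expansions in the singular vectors of an injective compact operator. It implies Assumption 2 whenever $\|Ku\|\ge c\|Au\|$ on $R^{p_n}$ with a fixed $c>0$. Restricted isometries [7], for which $p_n$ may far exceed $n$, also satisfy (2.3).

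For a sparse $g\ne0$ with support $I$ and sign vector $s$, define

$$\mathcal D(g)=s^TT_I^{-1}s\ \ge\ |I|/\|A\|^2. \tag{2.5}$$

## 3. Model for Data Error

Given data $z_n\in R^n$, write

$$y=z_n/\sqrt n=Kf^*+\eta_n. \tag{3.1}$$

Thus $\|\eta_n\|$ is the root mean square error per observation, including any modeling or truncation error. Let $\Pi_J$ be the orthogonal projection onto the span of the columns of $K$ indexed by $J$.

**Assumption 3.** For some fixed $\sigma>0$,

$$\|\eta_n\|\to\sigma,\qquad \omega_n=\max_{|J|\le2m_n}\|\Pi_J\eta_n\|\to0. \tag{3.2}$$

It follows that

$$\varepsilon_n=\|K^T\eta_n\|_\infty\to0. \tag{3.3}$$

For example, let $\sqrt n\,\eta_n$ be centered Gaussian with covariance $\Sigma_n$. Then Assumption 3 holds almost surely if

$$\frac{\operatorname{tr}\Sigma_n}{n}\to\sigma^2,\qquad \|\Sigma_n\|\Big(m_n\log\frac{ep_n}{m_n}+\log n\Big)=o(n). \tag{3.4}$$

Indeed, for any orthogonal projection $\Pi$, Gaussian concentration shows that $\|\Pi\eta_n\|$ differs from its mean by more than $t(\|\Sigma_n\|/n)^{1/2}$ with probability at most $2e^{-t^2/2}$. Take $t^2=4m_n\log(ep_n/m_n)+4\log n$. Apply the bound to the identity and to the at most $(ep_n/m_n)^{2m_n}$ projections with $|J|=\min(2m_n,p_n)$, for which the mean is at most $(2m_n\|\Sigma_n\|/n)^{1/2}$. The Borel–Cantelli lemma gives (3.2).

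For white noise, (3.4) allows $m_n=p_n=o(n)$, and also $p_n=n$ with any $m_n=o(n)$. In that case $\varepsilon_n=O_P(\sqrt{\log p_n/n})$, and $\varepsilon_n=O_P(n^{-1/2})$ if $\operatorname{tr}T_n$ is bounded, as it is in [19].

The regularized solutions are

$$f_\alpha=f_{\alpha,n}=\arg\min_{f\in R^{p_n}}\ \|Kf-y\|^2+2\alpha\|f\|_1. \tag{3.5}$$

They are characterized by

$$K^T(y-Kf_\alpha)\in\alpha\,\partial\|f_\alpha\|_1, \tag{3.6}$$

where $b\in\partial\|f\|_1$ means that $\|b\|_\infty\le1$ and $b_j=\operatorname{sign}f_j$ on the support of $f$.

Throughout, we suppose that the minimizer is unique for each $\alpha>0$. This is true if the $p_n$ columns are independent or in general position [17]. The columns in the support of $f_\alpha$ are then independent, and $f_\alpha$ is continuous and piecewise linear in $\alpha$. Its sign pattern changes at finitely many values of $\alpha$, called knots [6, 17]. We let $f_0$ be its limit at zero. Note that $f_\alpha=0$ exactly when $\alpha\ge\|K^Ty\|_\infty$, and that this threshold is bounded in $n$.

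## 4. L-curve Analysis

We first compute the curvature. Put

$$R_n(\alpha)=\|Kf_\alpha-y\|^2,\qquad S_n(\alpha)=\|f_\alpha\|_1 .$$

The L-curve is $(X,Y)=(\frac12\log R_n,\log S_n)$. Suppose $f_\alpha\ne0$ has support $I$ and signs $s$. Let $w$ be the vector of least norm satisfying $\langle Ke_j,w\rangle=s_j$ for $j\in I$. Then

$$D_n(\alpha):=\|w\|^2=s^T[T_n]_I^{-1}s,\qquad S_n(\alpha)=\langle w,Kf_\alpha\rangle. \tag{4.1}$$

Enlarging $I$ while keeping the old signs adds constraints on $w$, and so cannot decrease $D_n$.

On an interval with constant sign pattern, (3.6) gives $f_\alpha=[T_n]_I^{-1}([K^Ty]_I-\alpha s)$. Hence $S_n'=-D_n$ and $R_n'=2\alpha D_n$. Define

$$\theta=\frac{\alpha S_n}{R_n},\qquad H=\frac{S_n^2}{R_nD_n}.$$

Then $X'=-\theta Y'$ and $\theta'=(H-\theta-2\theta^2)|Y'|$. The signed curvature is therefore

$$\kappa_n(\alpha)=\frac{X'Y''-X''Y'}{(X'^2+Y'^2)^{3/2}}=\frac{\theta'}{|Y'|(1+\theta^2)^{3/2}}=\frac{H-\theta-2\theta^2}{(1+\theta^2)^{3/2}}\ \le\ H. \tag{4.2}$$

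At a knot, and at zero, we define $\kappa_n$ by the last quotient in (4.2), using the support of $f_\alpha$ itself. This makes $\kappa_n$ upper semicontinuous. At a knot it gives the larger of the two one-sided curvatures, unless one coefficient enters the support exactly as another leaves.

Call $\alpha\ge0$ *admissible* if $f_\alpha$ has between $1$ and $m_n$ nonzero entries. When $m_n=p_n$, the whole curve is admissible. The *L-curve parameter* $\alpha_L=\alpha_L(n)$ is any maximizer of $\kappa_n$ over the admissible set, and $\kappa_n^*$ denotes the supremum. Since $H\to0$ as $f_\alpha\to0$, a maximizer exists if $\kappa_n^*>0$ and $R_n>0$ on that set. Both conditions will be seen to hold for large $n$.

Formula (4.2) says that $\kappa_n$ is the derivative of $\psi=\theta/\sqrt{1+\theta^2}$ with respect to $-Y$. Since $\theta$ is continuous across knots, any interval $[\alpha_1,\alpha_2]$ of admissible parameters gives

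$$\kappa_n^*\ \ge\ \frac{\psi(\alpha_2)-\psi(\alpha_1)}{\log S_n(\alpha_1)-\log S_n(\alpha_2)}. \tag{4.3}$$

Between knots, $H$ is strictly decreasing, and $\theta$ increases wherever $\kappa_n>0$. Thus $\kappa_n$ is strictly decreasing wherever it is positive. This proves

**Lemma 1.** If the sign pattern is constant on $[\beta,\alpha]$, where $\beta<\alpha$, and $\kappa_n(\alpha)>0$, then $\kappa_n(\beta)>\kappa_n(\alpha)$.

We need a stability estimate of the kind used in [9]. Here and below, statements about sequences also apply to subsequences. Fix $b\in\ell^2$ with $\|b\|_\infty\le1$. The set $E=\{j:|b_j|=1\}$ is finite, and $\gamma=1-\sup_{j\notin E}|b_j|$ is positive. Suppose that $\alpha_n>0$ and $g_n$ satisfy

$$b\in\partial\|g_n\|_1,\qquad \|\alpha_n^{-1}K^T(y-Kg_n)-b\|_\infty\to0. \tag{4.4}$$

Put $u=(f_{\alpha_n}-g_n)/\alpha_n$ and $b_n=K^T(y-Kf_{\alpha_n})/\alpha_n$. Then $T_nu+b_n-b\to0$ in the maximum norm. Each product $[b_n-b]_ju_j$ is nonnegative, and it is at least $\gamma|u_j|$ when $j\notin E$. Taking the inner product with $u$ gives

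$$\|Ku\|^2+\gamma\|u_{E^c}\|_1\le o(1)\|u\|_1 .$$

Applying (2.3) to $u_E$ gives $\|u\|_1\le C(\|Ku\|+\|u_{E^c}\|_1)$. The two inequalities force $\|u\|_1\to0$, and hence $\|b_n-b\|_\infty\to0$. We have shown

**Lemma 2.** Under Assumptions 1–2 and (4.4), $\|f_{\alpha_n}-g_n\|_1=o(\alpha_n)$. For large $n$, every nonzero entry of $f_{\alpha_n}$ has its index $j$ in $E$ and has sign $b_j$.

The limiting path is

$$g_\alpha=\arg\min_{f\in\ell^1}\ \|A(f-f^*)\|^2+2\alpha\|f\|_1,\qquad\alpha>0 .$$

The functional is coercive, weakly lower semicontinuous and strictly convex on its domain in $\ell^2$, so $g_\alpha$ is well defined. It is characterized by

$$T(f^*-g_\alpha)\in\alpha\,\partial\|g_\alpha\|_1. \tag{4.5}$$

The left side lies in $\ell^2$, so $g_\alpha$ is sparse. Also $g_\alpha\ne f^*$, $\|g_\alpha\|_1\le\|f^*\|_1$, and $g_\alpha\ne0$ for small $\alpha$. Define $\theta_\infty$ and $\kappa_\infty$ by the formulas above, with

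$$R_\infty=\sigma^2+\|A(g_\alpha-f^*)\|^2,\qquad S_\infty=\|g_\alpha\|_1,\qquad D_\infty=\mathcal D(g_\alpha).$$

Set $\kappa_\infty=0$ where $g_\alpha=0$.

If $\alpha_n\to\alpha>0$, then (2.2) and (3.3) give (4.4) with $g_n=g_\alpha$ and $b=T(f^*-g_\alpha)/\alpha$. So $f_{\alpha_n}\to g_\alpha$ in $\ell^1$. The cross term in $R_n$ is at most $2\varepsilon_n\|f_{\alpha_n}-f^*\|_1$, which tends to zero. If $g_\alpha\ne0$, the sign pattern of $f_{\alpha_n}$ eventually extends that of $g_\alpha$, so $\liminf D_n(\alpha_n)\ge\mathcal D(g_\alpha)$. If $g_\alpha=0$, then $H\to0$. This establishes

**Lemma 3.** Under Assumptions 1–3, let $\alpha_n\to\alpha>0$. Then $f_{\alpha_n}\to g_\alpha$ in $\ell^1$, with supports eventually in a fixed finite set, and $R_n(\alpha_n)\to R_\infty(\alpha)$. If the $f_{\alpha_n}$ are nonzero, then $\limsup\kappa_n(\alpha_n)\le\kappa_\infty(\alpha)$.

In particular, a compact interval of positive parameters on which $g_\alpha\ne0$ is admissible for large $n$. Fix $\alpha_2$ with $g_{\alpha_2}\ne0$. Since $\theta_\infty(\alpha)\le\alpha\|f^*\|_1/\sigma^2$, there is an $\alpha_1\in(0,\alpha_2)$ with $\theta_\infty(\alpha_1)<\theta_\infty(\alpha_2)$. Then (4.3) gives

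$$\liminf_{n\to\infty}\kappa_n^*>0. \tag{4.6}$$

Now consider admissible parameters $\alpha_n\to0$, and put $u=f_{\alpha_n}-f^*$. Comparing $f_{\alpha_n}$ in (3.5) with the first $p_n$ terms of $f^*$ gives

$$\|Ku\|^2\le2\langle\eta_n,Ku\rangle+2\alpha_n\|f^*\|_1 .$$

Let $\tilde f$ consist of the first $m_n$ terms of $f^*$. Then $\|K(\tilde f-f^*)\|\to0$, and $f_{\alpha_n}-\tilde f$ has at most $2m_n$ nonzero entries. Hence $\langle\eta_n,Ku\rangle\le\omega_n\|Ku\|+o(1)$, and so $\|Ku\|\to0$. It follows that $R_n(\alpha_n)\to\sigma^2$. By (2.3), $f_{\alpha_n}\to f^*$ in each coordinate.

Let $L$ be a nonempty finite subset of the support of $f^*$. For large $n$ the signs of $f_{\alpha_n}$ and $f^*$ agree on $L$. Thus $\langle w,Kf_L^*\rangle=\|f_L^*\|_1$, and (4.1) yields

$$\frac{S_n}{\sqrt{D_n}}\le\frac{\|f^*\|_1}{\sqrt{D_n}}+C\|f^*-f_L^*\|_1+o(1),\qquad \liminf D_n\ge\mathcal D(f_L^*)\ge\frac{|L|}{\|A\|^2}.$$

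Here $C$ does not depend on $L$. No bound on $\|f_{\alpha_n}\|_1$ has been used, so the estimate also covers solutions dominated by noise. Letting $L$ exhaust the support, we obtain

**Lemma 4.** Under Assumptions 1–3, let $\alpha_n\to0$ be admissible. Then $R_n(\alpha_n)\to\sigma^2$, and $f_{\alpha_n}\to f^*$ in each coordinate. If $f^*$ is not sparse, then $\limsup\kappa_n(\alpha_n)\le0$. If $f^*$ is sparse, then $\liminf D_n(\alpha_n)\ge\mathcal D(f^*)$ and

$$\kappa_n(\alpha_n)\le\frac{\|f^*\|_1^2}{\sigma^2D_n(\alpha_n)}+o(1). \tag{4.7}$$

If $f^*$ is not sparse, Lemma 4 and (4.6) show that every limit point $\alpha$ of the bounded sequence $\alpha_L(n)$ is positive. Along the corresponding subsequence, $f_{\alpha_L}\to g_\alpha\ne f^*$ by Lemma 3. This proves

**Theorem 1.** Let Assumptions 1–3 hold, with any $\sigma>0$. If $f^*$ is not sparse, then

$$\liminf_{n\to\infty}\alpha_L>0,\qquad \liminf_{n\to\infty}\|f_{\alpha_L}-f^*\|_\infty>0 .$$

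For Gaussian errors satisfying (3.4), Fatou's lemma shows that convergence in mean square fails as well.

Suppose from now on that $f^*$ is sparse, with support $I_0$ and signs $s^*$. We describe the limiting path near zero, as is done in finite dimensions in [5]. By (2.4), the functional

$$\tfrac12\|Ah\|^2-\langle s^*,h_{I_0}\rangle+\|h_{I_0^c}\|_1$$

is coercive, so it has a minimizer $h$. The optimality conditions are

$$[Th]_j=s_j^*\quad(j\in I_0),\qquad -[Th]_j\in\partial|h_j|\quad(j\notin I_0). \tag{4.8}$$

They show that $h$ is sparse. Put $I_1=I_0\cup\operatorname{supp}h$ and $D_0=\|Ah\|^2>0$. Let $\alpha_0>0$ be the first $\alpha$ at which $f_j^*-\alpha h_j$ vanishes for some $j\in I_0$. It is finite because $\langle s^*,h_{I_0}\rangle\ge D_0$. By (4.5),

$$g_\alpha=f^*-\alpha h,\qquad 0<\alpha\le\alpha_0. \tag{4.9}$$

In particular, (4.8) has only one solution. On $(0,\alpha_0)$ we have $D_\infty=D_0$, $S_\infty=\|f^*\|_1-\alpha D_0$ and $R_\infty=\sigma^2+\alpha^2D_0$. On this interval, therefore,

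$$\kappa_\infty(\alpha)<\kappa_0:=\frac{\|f^*\|_1^2}{\sigma^2D_0}=\lim_{\alpha\to0+}\kappa_\infty(\alpha).$$

If $\alpha\ge\alpha_0$ and $g_\alpha\neq 0$, then $R_\infty>\alpha_0^2D_0$, since the residual is nondecreasing. By (2.5), $\kappa_\infty(\alpha)<\|f^*\|_1^2\|A\|^2/(\alpha_0^2D_0)$. Hence the following condition holds for every sparse $f^*$ when $\sigma\le\alpha_0/\|A\|$.

**Assumption 4.** The solution $f^*$ is sparse, and $\kappa_\infty(\alpha)<\kappa_0$ for all $\alpha>0$.

Apply (4.3) to an interval inside $(0,\alpha_0)$. By Lemma 3 its right side converges to a weighted average of $\kappa_\infty$ over that interval. Moving the interval toward zero gives $\liminf\kappa_n^*\ge\kappa_0$. Under Assumption 4, Lemma 3 then excludes every positive limit point of $\alpha_L$. So $\alpha_L\to0$, and (4.7) gives $\limsup D_n(\alpha_L)\le D_0$.

This bound on $\|w\|^2$ is what stabilizes the solution. Let $u=f_{\alpha_L}-f^*$. For large $n$, the support $I$ of $f_{\alpha_L}$ contains $I_0$. By (2.3), $\|u_{I_0}\|_1\le C\|Ku\|$. For the remaining entries,

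$$\|u_{I_0^c}\|_1=\langle w,Ku\rangle-\langle s^*,u_{I_0}\rangle\le C\|Ku\| .$$

On the other hand, (3.6) gives $\|T_nu\|_\infty\le\varepsilon_n+\alpha_L$, so $\|Ku\|^2\le(\varepsilon_n+\alpha_L)\|u\|_1$. Together these estimates prove

**Theorem 2.** Let Assumptions 1–3 hold and let $f^*$ be sparse. Suppose that $\sigma\le\alpha_0/\|A\|$, or more generally that Assumption 4 holds. Then $\alpha_L\to0$, and for large $n$,

$$\|f_{\alpha_L}-f^*\|_1\le C(\varepsilon_n+\alpha_L)\to0. \tag{4.10}$$

## 5. Accuracy at the Corner

We continue under Assumptions 1–4 and bound $\alpha_L$. Put $b=Th$ and $E=\{j:|b_j|=1\}$, so that $I_1\subset E$. If $0<\alpha_n\le\alpha_0/2$ and $\varepsilon_n/\alpha_n\to0$, then (4.4) holds with $g_n=f^*-\alpha_nh$. The entries of $g_n$ on $I_1$ exceed a fixed multiple of $\alpha_n$ in modulus. By Lemma 2, argued by contradiction along subsequences, there is a constant $M$ such that for large $n$,

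$$I_1\subset\operatorname{supp}f_\alpha\subset E,\quad\text{with signs }b_j,\qquad M\varepsilon_n<\alpha\le\alpha_0/2. \tag{5.1}$$

For each of the finitely many sets $I$ between $I_1$ and $E$ we have $T_Ih_I=b_I$, and so $b_I^TT_I^{-1}b_I=D_0$. Thus $D_n=D_0+O(\tau_n)$ throughout the range (5.1).

Suppose that $M\varepsilon_n<\beta<\alpha_L$. By Lemma 4 and (5.1), $\kappa_n\to\kappa_0>0$ uniformly on $[\beta,\alpha_L]$, so $\theta$ increases there. Since

$$H=\kappa_n(1+\theta^2)^{3/2}+\theta+2\theta^2$$

and $\kappa_n(\alpha_L)\ge\kappa_n(\beta)$, we get $H(\alpha_L)\ge H(\beta)$. As $R_n$ is nondecreasing,

$$\frac{S_n(\alpha_L)^2}{S_n(\beta)^2}\ge\frac{D_n(\alpha_L)}{D_n(\beta)}\ge1-C\tau_n .$$

But $S_n(\beta)-S_n(\alpha_L)\ge(\alpha_L-\beta)D_0/2$. Hence

$$\alpha_L\le M\varepsilon_n+C\tau_n. \tag{5.2}$$

If $E=I_1$, then $D_n$ is constant on the range (5.1), and the term $C\tau_n$ is absent.

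To interpret $\varepsilon_n$, let $f^{LS}$ be the least squares solution supported on $I_0$. Fix $j\in I_0$ and take any $\alpha\ge0$. By (3.6), $\varepsilon_n\le C\|f_\alpha-f^*\|_1+\alpha$. If $[f_\alpha]_j\ne0$, then

$$\alpha=|[K^T(y-Kf_\alpha)]_j|=|[T_n(f^{LS}-f_\alpha)]_j|\le C\|f^{LS}-f_\alpha\|_1 .$$

Otherwise $\|f_\alpha-f^*\|_1\ge|f_j^*|\ge\varepsilon_n$ for large $n$. With (4.10) and (5.2), this gives

**Theorem 3.** Under Assumptions 1–4, for large $n$,

$$\|f_{\alpha_L}-f^*\|_1\le C(\varepsilon_n+\tau_n)\le C'\Big(\inf_{\alpha\ge0}\|f_\alpha-f^*\|_1+\|f^{LS}-f^*\|_1+\tau_n\Big). \tag{5.3}$$

The constants may depend on $A$, $f^*$, $\sigma$ and the $c_j$. If $E=I_1$, the terms $\tau_n$ may be omitted.

For white noise with bounded $\operatorname{tr}T_n$ and $\tau_n=O(n^{-1/2})$, the error is thus $O_P(n^{-1/2})$, however ill-posed the equation is.

We turn to the signs. Let $\bar h=T_{I_0}^{-1}s^*$, extended by zero, so that $T\bar h$ is the candidate certificate of Fuchs [8]. Assume the nondegeneracy condition

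$$|[T\bar h]_j|\ne1,\qquad j\notin I_0. \tag{5.4}$$

Since $T\bar h\in\ell^2$, these moduli stay at some distance $\bar\gamma>0$ from $1$.

Suppose that $\operatorname{sign}f_{\alpha_n}=\operatorname{sign}f^*$ along a subsequence, on which we may assume $\alpha_n\to\alpha$. Then

$$f_{\alpha_n}=f^{LS}-\alpha_n[T_n]_{I_0}^{-1}s^*\to f^*-\alpha\bar h .$$

If $\alpha=0$, then $\kappa_n(\alpha_n)\to\|f^*\|_1^2/(\sigma^2\mathcal D(f^*))$. If $\alpha>0$, Lemma 3 and (4.5) give $\|T\bar h\|_\infty\le1$. Then $\bar h$ solves (4.8), so $h=\bar h$ and $D_0=\mathcal D(f^*)$. In both cases $\liminf\kappa_n^*\ge\|f^*\|_1^2/(\sigma^2\mathcal D(f^*))$, and (4.7) gives

$$\limsup D_n(\alpha_L)\le\mathcal D(f^*). \tag{5.5}$$

Let $w$ be the vector in (4.1) at $\alpha_L$. By Theorem 2, the signs of $f_{\alpha_L}$ are eventually correct on $I_0$. Hence $\bar w=\Pi_{I_0}w=K[T_n]_{I_0}^{-1}s^*$. We have $\|\bar w\|^2\to\mathcal D(f^*)$ and $\|K^T\bar w-T\bar h\|_\infty\to0$. If the support of $f_{\alpha_L}$ contained an index $j\notin I_0$, then

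$$D_n(\alpha_L)=\|\bar w\|^2+\|w-\bar w\|^2\ge\|\bar w\|^2+\frac{\langle Ke_j,w-\bar w\rangle^2}{\|Ke_j\|^2}\ge\mathcal D(f^*)+\frac{\bar\gamma^2}{\|A\|^2}-o(1).$$

This contradicts (5.5), so $f_{\alpha_L}$ has exactly the correct signs. The parameters giving these signs form an interval, because (3.6) is then a system of linear constraints on $(\alpha,f_\alpha)$. By Lemma 1, $\alpha_L$ is its left endpoint.

Finally, if all the moduli in (5.4) are less than $1$, then $h=\bar h$ and $E=I_1=I_0$. In that case (5.1) supplies parameters with the correct signs. We arrive at

**Theorem 4.** Let Assumptions 1–4 and (5.4) hold. For all large $n$, if some $\alpha\ge0$ gives $\operatorname{sign}f_\alpha=\operatorname{sign}f^*$, then $\alpha_L$ is the smallest such $\alpha$. If $|[T\bar h]_j|<1$ for all $j\notin I_0$, such a parameter exists for all large $n$.

So far $f^*$ has been fixed. For well-conditioned sparse problems there is a bound which is uniform in the size of the support. We drop Assumptions 1–4 and consider a single system $y=Kf^*+\eta$ with $p$ unknowns, in which $f^*$ has $k\le m$ nonzero entries. Here $m$ and $\omega$ play the roles of $m_n$ and $\omega_n$. Put

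$$\sigma=\|\eta\|>0,\qquad B=\min_{j\in I_0}|f_j^*|,\qquad \hat h=[K^TK]_{I_0}^{-1}s^*,$$

$$\delta=\max\big(\|K^T(y-Kf^{LS})\|_\infty,\ \|f^{LS}-f^*\|_\infty\big).$$

For a small absolute constant $c_0$, suppose that

$$\tfrac12\|u\|^2\le\|Ku\|^2\le2\|u\|^2\quad\text{whenever }|\operatorname{supp}u|\le2m, \tag{5.6}$$

$$\|\hat h\|_\infty\le2,\qquad |[K^TK\hat h]_j|\le\tfrac12\quad(j\notin I_0), \tag{5.7}$$

$$\omega\le\sigma/2,\qquad \delta\|f^*\|_1\le\sigma^2,\qquad \sigma\le c_0B\|f^*\|_1/\|f^*\|. \tag{5.8}$$

Let $Q=\|f^*\|_1^2/(k\sigma^2)$. From (5.8) and $\|f^*\|^2\ge B\|f^*\|_1$,

$$Q\ge\frac{\|f^*\|^2}{c_0^2kB^2}\ge c_0^{-2},\qquad \delta\le c_0^2B,\qquad k\delta^2\le\sigma^2/Q .$$

For $2\delta\le\alpha\le B/4$, the vector $f^{LS}-\alpha\hat h$ has signs $s^*$ and satisfies (3.6), so it equals $f_\alpha$. On this interval $k/2\le D\le2k$ and $R=\|\eta-\Pi_{I_0}\eta\|^2+\alpha^2D$. At $\alpha=2\delta$ we find

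$$\tfrac12\|f^*\|_1\le S\le2\|f^*\|_1,\qquad \tfrac34\sigma^2\le R\le2\sigma^2,\qquad \theta\le6,\qquad H\ge Q/16 .$$

So $\kappa(2\delta)\ge c_1Q$ once $c_0$ is small, where $c_1>0$ is absolute and independent of $c_0$.

For $\alpha\ge B/4$ we have $R\ge kB^2/32$. By (4.1) and (3.6), $S^2/D\le\|Kf_\alpha\|^2\le\|y\|^2\le4\|f^*\|^2$. Hence $\kappa\le128c_0^2Q<c_1Q$ there. Lemma 1 now gives $\alpha_L\le2\delta$.

Let $I$ be the support at $\alpha_L$, let $J=I\cup I_0$, and put $u=f_{\alpha_L}-f^{LS}$. Comparing residuals gives $\|Ku\|\le3\sigma$, so $\|u\|\le5\sigma$. At $\alpha_L$, therefore,

$$S\le2\|f^*\|_1+5\sigma|J|^{1/2},\qquad R\ge\|\eta-\Pi_J\eta\|^2\ge\tfrac34\sigma^2,\qquad D\ge|I|/2 .$$

If $|I|\ge k$, these give $c_1Q\le H\le C(Qk/|I|+1)$. For small $c_0$ this forces $|I|\le Ck$. Lastly, $\|K^TKu\|_\infty\le\delta+\alpha_L\le3\delta$, so $\frac12\|u\|^2\le3\delta|J|^{1/2}\|u\|$. This proves

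**Theorem 5.** There are absolute constants $c_0,C>0$ such that (5.6)–(5.8) imply

$$|\operatorname{supp}f_{\alpha_L}|\le Ck,\qquad \|f_{\alpha_L}-f^*\|\le C\sqrt k\,\delta .$$

For example, let $K$ have independent $N(0,1/n)$ entries, let $f^*$ and $\eta$ be independent of $K$, and let $n\ge Cm\log p$. The usual Gaussian estimates [7, 20] give (5.6), (5.7), $\omega\le\sigma/2$ and $\delta\le C\sigma\sqrt{\log p/n}$, with probability tending to one as $p\to\infty$. If the nonzero entries of $f^*$ are comparable in size, the rest of (5.8) holds when

$$C\le\|f^*\|^2/\sigma^2\le n/(Ck\log p).$$

In this range the corner attains the standard compressed sensing rate $\sigma\sqrt{k\log p/n}$.

## 6. Total Variation

The argument for Theorem 1 also applies to total variation, although Assumption 2 does not hold there. In this section $A$ is bounded and injective on $L^2(0,1)$, and $f^*$ is a nonconstant function of bounded variation. The bounded operators $K=K_n:L^2(0,1)\to R^n$ and the data $y=Kf^*+\eta_n$ are assumed to satisfy

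$$\|Kg\|\to\|Ag\|,\quad \langle Kg,\eta_n\rangle\to0\quad(g\in L^2),\qquad \|\eta_n\|\to\sigma>0. \tag{6.1}$$

By uniform boundedness, $\|K\|\le C$. Let $V_n$ be the space of step functions on a grid whose mesh tends to zero, and suppose that $K$ is injective on $V_n$. Let $f_\alpha$ minimize $\|Kf-y\|^2+2\alpha\,TV(f)$ over $V_n$, and put $S_n=TV(f_\alpha)$.

Taking the jumps as unknowns and eliminating the additive constant gives a problem of the form (3.5). So (4.1)–(4.3) hold. The vector $w$ now satisfies $\langle K1,w\rangle=0$, and $\langle K1_{[x,1]},w\rangle$ is the sign of the jump at each jump point $x$. We let $\alpha_L$ maximize the curvature over $\alpha\ge a_n$, where $a_n>0$ tends to zero at any rate.

If $\alpha_n\to\alpha>0$, the $f_{\alpha_n}$ have bounded variation and, since $A1\ne0$, bounded means. They are therefore precompact in $L^2$. On compact sets, $\|Kf-y\|^2$ converges uniformly to $\sigma^2+\|A(f-f^*)\|^2$. Total variation is lower semicontinuous, and it is not increased by taking cell averages. Consequently $f_{\alpha_n}$ converges to the minimizer $g_\alpha$ of the limiting functional, and $TV(f_{\alpha_n})\to TV(g_\alpha)\le TV(f^*)$.

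As before, $g_\alpha$ is nonconstant for small $\alpha$, and (4.6) follows. Also $g_\alpha\ne f^*$, since shrinking $f^*$ slightly lowers the limiting functional.

Suppose that $f_{\alpha_L}\to f^*$ in $L^2$ along a subsequence. Passing to a further subsequence, let $v_n=K^*w/\|w\|$ converge weakly to $v$, and let $1/\|w\|\to t\in[0,\infty)$. By (6.1), $|\langle v,g\rangle|\le\|Ag\|$ for all $g$, so $v\in\mathrm{Range}(A^*)$. By (4.1) and (4.2),

$$\kappa_n^*\le\frac{\langle v_n,f_{\alpha_L}\rangle^2}{R_n(\alpha_L)}\to\frac{\langle v,f^*\rangle^2}{\sigma^2}.$$

Thus (4.6) requires $\langle v,f^*\rangle\ne0$.

The functions $\int_x^1v_n$ converge uniformly to $G(x)=\int_x^1v$, and $G(0)=G(1)=0$. Let $E^+$ and $E^-$ be the closed supports in $[0,1]$ of the positive and negative parts of $df^*$. Every point of $E^+$ is a limit of upward jump points of the $f_{\alpha_L}$. Otherwise $f^*$ would be nonincreasing near that point. Hence $G=t$ on $E^+$, and likewise $G=-t$ on $E^-$. Integration by parts gives

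$$\langle v,f^*\rangle=\int G\,df^*=t\,TV(f^*),$$

so $t>0$. The sets $E^+$, $E^-$ and $\{0,1\}$ thus lie in three different level sets of $G$.

If $v$ is real analytic on $(0,1)$, so is the nonconstant function $G$. Its level sets at $\pm t$ are compact subsets of $(0,1)$, and are then finite. We conclude with

**Theorem 6.** In the setting of this section, suppose that $f_{\alpha_L}\to f^*$ in $L^2$ along some subsequence. Then $E^+$, $E^-$ and $\{0,1\}$ are pairwise disjoint. That is, $f^*$ is constant near both endpoints, and its ascents and descents are separated by plateaus. If $\mathrm{Range}(A^*)$ consists of real analytic functions, as it does for Gaussian blur, then $f^*$ is a step function with finitely many jumps.

## 7. An Example

Return to the $\ell^1$ problem. Let $T$ be diagonal with summable entries $\lambda_j>0$, and let $K$ have orthogonal columns with $\|Ke_j\|^2=\lambda_j$. This models a periodic convolution in the Fourier basis. Take Gaussian white noise and $m_n=p_n=o(n)$, so that the entire L-curve is searched. The discretization need not regularize the problem. With $\lambda_j=j^{-4}$, the decay rate of the example in [19], and $p_n=\lfloor\sqrt n\rfloor$, the mean square error of $f_0$ grows like $n^{3/2}$.

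The entries of $\zeta=K^T\eta_n$ are independent $N(0,\sigma^2\lambda_j/n)$ variables, and

$$[f_\alpha]_j=\lambda_j^{-1}\operatorname{sign}(\lambda_jf_j^*+\zeta_j)\,\big(|\lambda_jf_j^*+\zeta_j|-\alpha\big)_+ .$$

Let $f^*$ be sparse. Then $T\bar h$ vanishes off $I_0$, and $\alpha_0=\min_{j\in I_0}\lambda_j|f_j^*|$. If $\sigma\le\alpha_0/\|A\|$, Theorem 4 shows that almost surely, for all large $n$,

$$\alpha_L=\max_{j\notin I_0,\ j\le p_n}|\zeta_j|. \tag{7.1}$$

The corner therefore gives the correct signs together with an error $O_P(n^{-1/2})$.

No deterministic sequence $\alpha_n$ achieves both, even if it is chosen with knowledge of $\sigma$ and $f^*$ (compare [21]). Correct signs with probability tending to one require $\sqrt n\,\alpha_n\to\infty$. The error in a coordinate $j\in I_0$ is then $|\zeta_j-\alpha_ns_j^*|/\lambda_j$, which is not $O_P(n^{-1/2})$.

Some restriction on $\sigma$ is needed in Theorem 2. Take $\lambda_1=\lambda_2=1$ and $f^*=(1,0.1,0,\dots)$, with $\sigma=1$. By Lemma 4, the curvature at vanishing parameters is asymptotically at most $1.1^2/2=0.605$. For $\alpha$ just above $0.1$ we have $S_\infty\approx0.9$, $R_\infty\approx1.02$ and $D_\infty=1$, which give $\kappa_\infty>0.68$. By (4.3), $\alpha_L$ stays away from zero, and the method does not converge.

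## 8. Conclusions

Under Assumptions 1–3, sparsity decides whether the L-curve method for $\ell^1$ regularization converges at small fixed noise levels. For a solution which is not sparse, the parameter stagnates, as Vogel found for rough solutions with the quadratic penalty. For a sparse solution, the limiting path ends in a linear piece, along which the curvature grows as the parameter tends to zero. This carries the corner down to a parameter of order at most $\varepsilon_n+\tau_n$, without knowledge of the size or the correlation of the errors.

The analysis has limits. It does not cover the part of the curve on which a fixed fraction of the noise is fitted. With random errors, Theorems 2–4 give almost sure statements rather than mean square bounds, and their constants depend on the solution. For total variation we have proved only a necessary condition, and we do not claim that the method converges for every step function.
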